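# The Trade-off between Annihilations and I/Os in Hessenberg Reduction by Column Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

When an $N\times N$ matrix does not fit in a main memory of size $M$, the cost of its Hessenberg reduction is measured in transfers of blocks of size $B$. Mohanty's two step reduction matches the $O(N^3/(B\sqrt M))$ I/Os of classical matrix multiplication when $N\ge M^{3/2}$. We ask how far this can be improved by algorithms of the same kind. These annihilate the lower ends of columns by orthogonal similarity transformations, chase the fill downwards, and update the matrix by linear formulas that are valid whatever the transformations turn out to be.

Let $K=N/\sqrt M$ exceed a suitable constant. For fixed $s$ and $\varepsilon$, such an algorithm needs $\Omega(N^{2+1/s}/B)$ I/Os if it annihilates at most $(s+1-\varepsilon)N^2/2$ elements. However many it annihilates, it needs $\Omega(N^2\log N/B)$ I/Os.

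For the algorithms in this class that apply Givens rotations individually and in place, we find the optimal I/O complexity up to a constant factor. It is $\Theta(N^3/(B\sqrt M)+N^{2+1/s}(\log K)^{1-1/s}/B)$ under the above limit, and $\Theta(N^3\log N/(B\sqrt M\log K))$ without a limit. Thus, with the $N^2$ annihilations of a two step reduction, they can match matrix multiplication exactly when $N=\Omega(M\log M)$.

The method also shows that tridiagonalising a symmetric matrix of semi-bandwidth $t\le\sqrt M$ by column elimination, with classical updates, moves $\Omega(N^2t^2/M)$ words when $t$ and $Nt/M$ exceed a constant.

## 1 Introduction

Eigenvalue problems in science and engineering often involve matrices larger than the fast memory of the machine. The usual first step is an orthogonal reduction to Hessenberg or tridiagonal form. The direct Householder reduction annihilates about $N^2/2$ elements, and scans the rest of the matrix once for each column. Out-of-core (OOC) algorithms avoid these scans by first producing a banded matrix. They then narrow the band by chasing bulges, which takes about $N^2/2$ further annihilations.

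Annihilations are not free. Each adds a parameter to the stored orthogonal factor, and $\Theta(N)$ flops to the cost of applying that factor in the usual way. In this paper we determine how much I/O they can buy.

### 1.1 The External Memory Model

We use the model of Aggarwal and Vitter [2]. The main memory holds $M$ words, and one I/O moves $B$ contiguous words to or from the disk. Throughout, $M\ge\max\{64,B^2\}$, $K=N/\sqrt M$, and logarithms are to base 2. Our lower bounds count the words read. Dividing by $B$ turns them into bounds on I/Os, for every data layout.

### 1.2 OOC Algorithms for Two Sided Reductions

Successive band reduction is described in [6], and was combined with fast matrix multiplication by Schönhage [13]. Mohanty [1] analyses two sided reductions on the external memory model. He reduces a full matrix to bandwidth $t\le\sqrt M$ in $O(N^3/(tB))$ I/Os, and the result to Hessenberg form in $O(t^2N^2/B+N^3/(tB))$ I/Os. The total is $O(N^3/(B\sqrt M))$ for $N\ge M^{3/2}$, and $O(N^{8/3}/B)$ for $M^{3/4}\le N<M^{3/2}$. Karlsson and Kågström [8] give another implementation of the second step, with delayed updates.

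The symmetric case is studied in [4, 5, 12]. Ballard, Demmel and Knight [5] tridiagonalise a matrix of semi-bandwidth $t\le\sqrt M/3$ while moving $O(N^2t^3/M)$ words in one stage, or $O(N^2t^2/M)$ words in several stages. The price of each extra stage in the computation of eigenvectors is discussed in [12].

The lower bound used in [1] is the $\Omega(N^3/\sqrt M)$ bound of [3], which extends the work of Hong and Kung [10]. It does not distinguish one stage from many. Eyraud-Dubois et al. [9] prove $\Omega(N^4/(N+M))$ for reorderings of the unblocked Householder reduction. Their method, like the wavefront method of [11], treats one fixed computation graph. Our bounds let the algorithm choose which elements to annihilate, as well as how to organise the updates.

### 1.3 Contributions of this Paper

We separate an algorithm into a *plan*, which lists its column eliminations, and a *schedule*, which performs the updates. A plan need not pass through banded forms. We consider three nested classes of schedules, defined in Section 2.

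- *General schedules* may delay, aggregate and recompute updates, and may use fast matrix multiplication. Their formulas must be linear in the input and valid for all values of the transformations.
- *Unmixed schedules* include those that use WY or other aggregates with classical matrix multiplication.
- *Rotation schedules* apply Givens rotations individually and in place.

Table 1 gives our bounds for a full matrix. Here $Z$ is the number of annihilations, $s$ and $\varepsilon$ are fixed, and $K$ exceeds a constant that depends on them.

Table 1: Words moved in Hessenberg reduction by column elimination

| | $Z\le(s+1-\varepsilon)N^2/2$ | Any $Z$ |
|---|---|---|
| Every general schedule | $\Omega(N^{2+1/s})$ | $\Omega(N^2\log N)$ |
| Every unmixed schedule | $\Omega(N^{2+1/s}(\log K)^{1-1/s})$ | $\Omega(N^2\log N)$ |
| Best rotation schedule | $\Theta\left(\frac{N^3}{\sqrt M}+N^{2+1/s}(\log K)^{1-1/s}\right)$ | $\Theta\left(\frac{N^3}{\sqrt M}\cdot\frac{\log N}{\log K}\right)$ |

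Within these classes, the table has three consequences.

First, an algorithm that moves $o(N^3)$ words must annihilate almost twice as many elements as the direct reduction.

Second, the exponent $8/3$ of [1] can be lowered to $5/2$, and its threshold $M^{3/2}$ to $M\log M$. No unmixed schedule lowers either further without almost tripling the annihilations of the direct reduction.

Third, the reduction needs $\Omega(\log N)$ passes over the matrix even when a small constant fraction of it fits in the main memory. Matrix multiplication and QR decomposition need only $O(1)$ passes in that case.

We also find the optimal cost of the second step of [1] for rotation schedules (Theorem 5.3). Finally, we show that the two bounds of [5] quoted above are optimal for unmixed schedules, once $t$ and $Nt/M$ exceed a constant (Theorem 6.1).

### 1.4 Organisation of this Paper

Section 2 defines plans and schedules. Section 3 develops the lower bound method, and Section 4 gives the algorithms. Section 5 combines the two. Section 6 treats symmetric matrices.

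## 2 Preliminaries

### 2.1 Plans

All intervals are intervals of integers. A *staircase* is a nondecreasing function $h$ on $[1,N]$ with $\min\{j+1,N\}\le h(j)\le N$. We put $h(0)=0$. A matrix *fits* $h$ if $A[i,j]=0$ for $i>h(j)$. Bandwidth $t$ means $h(j)=\min\{j+t,N\}$. Full matrices have $t=N-1$, and Hessenberg matrices have $t=1$.

An *elimination* consists of columns $J=[j,j+u-1]$ and rows $I=[a,b]$ such that
$$j+u\le a,\qquad a+u\le b,\qquad h(j-1)<a,\qquad h(j)=h(j+u-1)=b.$$
It replaces $A$ by $Q^TAQ$, where the orthogonal matrix $Q$ acts on the coordinates in $I$ and makes the *panel* $A[I,J]$ upper triangular. The new staircase has $h(j+m)=a+m$ for $0\le m<u$, and $h(i)=h(b)$ for $i\in I$. Its other values are unchanged. The condition $h(j-1)<a$ says that no fill appears to the left of the panel.

A *move* $(j,i)$ is an elimination with $J=\{j\}$ and $I=\{i,i+1\}$. We call $i$ its *index*. The move is legal if $j<i$, $h(j-1)<i$ and $h(j)=i+1$. Its effect is
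$$h(j)\leftarrow i,\qquad h(i)\leftarrow h(i+1).$$
Every elimination changes the staircase in the same way as a sequence of legal moves, one for each annihilated element. These are $(j+m,i)$, for $m=0,\dots,u-1$ and, for each $m$, $i=b-1,\dots,a+m$.

A *plan* is a sequence of eliminations that leads from bandwidth $t$ to bandwidth 1. Its number of moves is $Z$. *Time $T$* is the moment after the $T$-th elimination.

### 2.2 Schedules

For the $k$-th elimination, an implementation is prepared to apply any member $Q_k$ of some family of orthogonal matrices acting on $I$. We assume that this family contains

- a diagonal matrix $\Delta_k$, and
- for each $p$ among the first $u$ elements of $I$, and each $q>p$ in $I$, a matrix that transposes $p$ and $q$ and fixes the other coordinates, all up to signs.

Givens rotations qualify. So do Householder transformations, with the vectors $e_p$ and $e_p-e_q$. So do the products of Householders in a QR decomposition that annihilates the tiles of a panel against its top tile.

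For any choice of the $Q_k$, let $A_0=A$. Let $A_k$ be $Q_k^TA_{k-1}Q_k$ with the elements below the new staircase deleted, that is, set to zero. Only positions in $I\times J$ are affected by this deletion. Every element of $A_k$ is a linear form in the elements of $A$.

A *(general) schedule* is a fixed sequence of instructions, divided into one *phase* for each elimination. Initially the disk holds the elements of $A$. An instruction reads a word, writes a word, or stores in the main memory a linear combination of words that are there. The addresses are fixed. The coefficients in phase $k$ may be any functions of the parameters of $Q_1,\dots,Q_k$, and are supplied free of cost. The only requirement is this:

> For every choice of the $Q_k$, each element of the panel $A_{k-1}[I,J]$ of the $k$-th elimination is in the main memory at some point of phase $k$.

In other words, the algorithm must look at what it annihilates, and its updates must not depend on how the transformations were chosen. We write $W$ for the number of words read.

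A schedule is *unmixed* if, when $Q_k=\Delta_k$ for all $k$, every word ever stored on the disk is a multiple of a single element of $A$. This is so when the transformations, their WY aggregates or their explicit products are applied by classical matrix multiplication. Indeed, in that run all Householder vectors are coordinate vectors and all explicit products are diagonal.

A *rotation schedule* is a schedule of the following special form.

- Every elimination is a move, performed by a Givens rotation. The rotation is generated once and occupies at least one word. Reads of rotations count towards $W$.
- The matrix is updated in place, by applying one rotation to one pair of elements at a time. The rotation and the pair must be in the main memory.
- A rotation of index $i$ is applied from the left at least to all columns beyond $i+1$, and from the right at least to all rows before $i$.
- Each position receives its left rotations in the order of the plan, and likewise its right rotations.

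Rotation schedules are unmixed.

The direct reductions of [1] (Algorithms 4.1 and 4.2) give unmixed schedules. So do its two step reductions (Algorithm 3.1, 3.3, 3.4 or 3.5, followed by 4.5 or 4.6), for which $Z\le N^2$. Here we regard the surviving element of an eliminated column as computed by applying the transformation, rather than as a norm. The rest of the update is unchanged.

## 3 Lower Bounds for Reductions by Column Elimination

We attach two kinds of objects to the staircase. *Markers* detect when a part of the matrix must be read again. *Tokens* count annihilations. The two will show that the I/O cost stays high until the markers are packed more densely, and that each such packing costs about $N^2/2$ annihilations.

### 3.1 Markers

The markers of a staircase are $x_0=1$ and $x_{\ell+1}=h(x_\ell)$ for $\ell\ge0$. They increase strictly until they reach $N$. Let $\lambda$ be the number of markers less than $N$. Initially $\lambda=\lceil(N-1)/t\rceil$, and finally $\lambda=N-1$.

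**Lemma 3.1.** *No move increases a marker. An elimination changes at most one marker. If it changes $x_{\ell+1}$, then $x_\ell\in J$, and $x_{\ell+1}$ falls from $b$ to one of the first $u$ elements of $I$.*

*Proof.* Consider a move $(j,i)$. We have $i>1$ and $h(j-1)<i<h(j)$, so $i$ is not a marker. If $j$ is not a marker either, no marker changes. If $j=x_\ell$, then $x_{\ell+1}$ falls from $i+1$ to $i$. The new $h(i)$ is the old $h(i+1)$, so the later markers are unchanged.

In an elimination, $J$ contains at most one marker, because $h$ maps all of $J$ to $b>\max J$. No marker enters $J$ during its moves. The claim follows by applying the first paragraph to each move. □

A *cell* is an interval $(\alpha,\beta]$ with $1\le\alpha<\beta\le N$. The eliminations $T+1,\dots,T'$ form a *crossing* of this cell if, for some $\ell$, we have $x_\ell\ge\beta$ at time $T$ and $x_{\ell+1}\le\alpha$ at time $T'$. Thus two consecutive markers pass through the whole cell.

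**Lemma 3.2.** *Consider such a crossing, and take $Q_k=\Delta_k$ for $k\le T$. Let $L$ be the span of the words in the main memory at the end of phase $T$, and of those words then on the disk that are read in phases $T+1,\dots,T'$. Then $A_T[p,q]\in L$ whenever $\alpha<p<q\le\beta$.*

*Proof.* The space $L$ does not depend on the later $Q_k$. For every choice of them, it contains every word that is in the main memory during the crossing. So it suffices to choose them so that $\pm A_T[p,q]$ appears in a panel of the crossing.

Let $k_0$ be the first elimination that takes $x_\ell$ below $q$. Choose $Q_{k_0}$ to transpose $q$ and the new value of $x_\ell$. In each later elimination that changes $x_\ell$, transpose its old and new values. These choices are available by Lemma 3.1. In all other eliminations take $\Delta_k$.

Follow the element that was in position $(p,q)$ at time $T$. If it is deleted during the crossing, then it was in the panel of that elimination, and we are done. Assume that it is not. After elimination $k_0$, its column is always $x_\ell$.

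Its row remains $p$ until the first elimination $k_1\ge k_0$ that takes $x_\ell$ from some $b>p$ to some $a'\le p$. Its row then becomes $p'$, where $p'=p$ if $a'<p$, and $p'=\min\{b,q\}$ if $a'=p$. In both cases $a'<p'\le b$ and $p'>\alpha$. Later transpositions involve only indices at most $a'$, so the row remains $p'$.

Just after $k_1$ we have $x_{\ell+1}\ge b\ge p'$. Hence a later elimination of the crossing is the first to take $x_{\ell+1}$ below $p'$. By Lemma 3.1, it has $p'\in I$ and $x_\ell\in J$. The element is in its panel. □

Since $p<q$ and the first $T$ transformations are diagonal, $A_T[p,q]=\pm A[p,q]$.

### 3.2 Tokens

Place a token at each of the positions $1,\dots,N-1$. Let $\sigma(p)$ be the position of the *successor* of the token at $p$, with $\sigma(p)=N$ if it has none. Initially $\sigma=h$. The tokens form chains, and the *depth* $\operatorname{dep}(p)$ is the number of tokens that precede $p$ in its chain. The chains imitate the Krylov chains $e_i,Ae_i,A^2e_i,\dots$ of linear systems theory [14], but the argument is purely combinatorial.

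A move $(j,i)$ acts on the tokens as follows.

- If $\sigma(j)\le i$, nothing changes.
- If $\sigma(j)=i+1<N$, the tokens at $i$ and $i+1$ change places and keep their links. We call the move a *swap*, and say that the token arriving at $i$ *advances*.
- If $\sigma(j)=i+1=N$, the token at $N-1$ is discarded. A new token is *created* there as the successor of the token at $j$.

**Lemma 3.3.** *The following hold after every move.*

1. *$p<\sigma(p)\le h(p)$ for all $p$, and no token has two predecessors.*
2. *$x_{\operatorname{dep}(p)}\le p$ for all $p$. In particular, every depth is less than $\lambda$.*
3. *If $p<p'$ and $\sigma(p)>\sigma(p')$, then $\operatorname{dep}(p)>\operatorname{dep}(p')$.*

*A token never changes its depth. In a swap, the advancing token is strictly deeper than the other.*

*Proof.* Initially $\operatorname{dep}(p)=\lfloor(p-1)/t\rfloor$, and all three statements hold. Assume them before a move $(j,i)$. By (1), the three cases above are exhaustive. In the first case the statements persist, since markers do not increase and only $h(j)$ decreases.

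In the other two cases, let $j'$ be the position of the predecessor of the token at $i$, if there is one. Then $h(j')\ge i$ and $j'\ne j$, so $j<j'<i$. The move changes $\sigma(j)$ to $i$, and $\sigma(j')$ to $i+1\le h(j')$. In a swap, $\sigma(i)\ne i+1$, because the token at $i+1$ has only one predecessor. Hence $\sigma(i)$ and $\sigma(i+1)$ both lie in $(i+1,h(i+1)]$, and $h(i+1)$ is the new value of $h(i)$. This proves (1). A discarded token has no successor, so no depth changes.

The token that arrives at $i$ has depth $\operatorname{dep}(j)+1$. For the new staircase,
$$x_{\operatorname{dep}(j)+1}=h(x_{\operatorname{dep}(j)})\le h(j)=i.$$
No other token goes to a smaller position. This proves (2).

Call a pair as in the hypothesis of (3) *inverted*. In a swap, the advancing token has depth $\operatorname{dep}(j)+1$. The other has depth $0$ or $\operatorname{dep}(j')+1$. Since $(j,j')$ was inverted, the advancing token is strictly deeper. So the swapped pair satisfies (3) afterwards. The pair $(j,j')$ ceases to be inverted, and no other pair of tokens changes its status.

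In a creation, a newly inverted pair would have $\sigma(p)=N$ and $\sigma(p')=N-1$, so $p'=j$. But $p<j$ implies $\sigma(p)\le h(j-1)<N-1$. This proves (3). □

### 3.3 Epochs

Fix a power of two $D$ with
$$\sqrt{8M}\le D\le N/11. \tag{3.1}$$
Call a column $x$ *$w$-thin* if $x\ge N-D$, $h(x)<N$ and $h(x)-x<w$.

Let $T_0=0$. Given $T_e$, let $\lambda_e$ be the value of $\lambda$ at time $T_e$, and put $w_e=D/\lambda_e$. Let $T_{e+1}$ be the first later time at which some column is $w_e$-thin. If there is no such time, stop and put $E=e$. For $0\le e<E$, *epoch $e$* consists of the eliminations $T_e+1,\dots,T_{e+1}$, and its *ratio* is $r_e=\lambda_{e+1}/\lambda_e$.

**Lemma 3.4.** *We have $\lambda_0\prod_{e<E}r_e=\lambda_E\ge D$. For each $e<E$:*

1. *$r_e>10$;*
2. *no column is $w_e$-thin at the times $T_e\le T<T_{e+1}$;*
3. *the epoch contains at least $(N-2D)^2/2$ swaps of index at most $N-D$.*

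*In particular, $Z\ge E(N-2D)^2/2$.*

*Proof.* Suppose that column $x$ is $w_e$-thin at some time, and put $w=h(x)-x$. The last token that a chain has in $[1,x]$ has a successor in $(x,h(x)]$. So at most $w$ chains meet $[1,x]$. One of them has at least $(N-D)/w>10\lambda_e$ tokens. By Lemma 3.3(2), $\lambda>10\lambda_e$ at that time. This proves (1). It also proves (2) for $T=T_e$, and for later $T$ statement (2) holds by definition.

At time $T_{e+1}$, these chains contain at most $w\lambda_e<D$ tokens of depth less than $\lambda_e$. Every token present at time $T_e$ had such a depth. Hence more than $N-2D$ of the tokens in $[1,N-D]$ were created during the epoch. One that is now at $p$ has advanced through swaps of each of the indices $N-D,\dots,p$. The positions are distinct, and a swap advances only one token. So there are at least $1+2+\dots+(N-2D)$ such swaps, which proves (3).

At the end of the plan, $h(N-2)=N-1$ and $\lambda=N-1$. If $\lambda_E<D$, the end would be a time after $T_E$ at which column $N-2$ is $w_E$-thin. Hence $\lambda_E\ge D$. □

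**Lemma 3.5.** *Let $(\alpha,\beta]\subseteq(N-D,N]$ be a cell of length $d\ge w_e$. Epoch $e$ contains at least $r_eD/(8d)$ disjoint crossings of this cell.*

*Proof.* At the times $T_e\le T<T_{e+1}$, consecutive markers in $(N-D,N)$ are at least $w_e$ apart. The last elimination of the epoch changes at most one marker. So, throughout the epoch, at most $m=\lfloor d/w_e\rfloor+2$ markers lie strictly between $\alpha$ and $\beta$. Likewise, at most $\lambda_e+2$ lie in $(N-D,N)$.

Therefore the markers $x_\ell$ with $\lambda_e\le\ell<\lambda_{e+1}-\lambda_e-2$ start the epoch at $N$ and finish it at or below $N-D$. They form
$$\lambda_{e+1}-2\lambda_e-3\ge\lambda_{e+1}/2$$
consecutive pairs. The pair $(\ell,\ell+1)$ gives a crossing. It begins with the elimination that takes $x_\ell$ below $\beta$, and ends with the one that takes $x_{\ell+1}$ to at most $\alpha$.

When $x_{\ell+m+1}$ falls below $\beta$, we must already have $x_{\ell+1}\le\alpha$. Otherwise $m+1$ markers would lie strictly between $\alpha$ and $\beta$. So taking every $(m+1)$-th pair gives disjoint crossings. As $m+1\le4d/w_e$, their number is at least $\lambda_{e+1}w_e/(8d)=r_eD/(8d)$. □

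### 3.4 I/O Complexity of General and Unmixed Schedules

Put
$$f_e=1+\left\lfloor\log\min\{\lambda_e,\ D/\sqrt{8M}\}\right\rfloor .$$

**Lemma 3.6.** *Every schedule has $W\ge\frac{D^2}{64}\sum_{e<E}r_e$. Every unmixed schedule has $W\ge\frac{D^2}{64}\sum_{e<E}r_ef_e$.*

*Proof.* The *block* of a cell $(\alpha,\alpha+d]$ of even length consists of the $d^2/4$ elements $A[p,q]$ with $\alpha<p\le\alpha+d/2<q\le\alpha+d$.

By Lemma 3.2, a crossing of $(N-D,N]$ has $\dim L\ge D^2/4$. It therefore reads at least $D^2/4-M\ge D^2/8$ words. Epoch $e$ contains at least $r_e/8$ disjoint such crossings. This proves the first bound.

Now let the schedule be unmixed. In the run with $Q_k=\Delta_k$ for all $k$, each nonzero word read is a multiple of one element of $A$. Label the read instruction with that element.

There are $f_e$ powers of two $d$ with $\max\{w_e,\sqrt{8M}\}\le d\le D$. For each, divide $(N-D,N]$ into $D/d$ cells of length $d$. The blocks of all these cells, over all $d$, are pairwise disjoint.

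Consider a crossing of one of these cells, and project $L$ onto the coordinates of its block. By Lemma 3.2 the image has dimension $d^2/4$. The disk words that span $L$ have the same values as in the run used for labelling, so those labelled outside the block project to zero. Hence at least $d^2/4-M\ge d^2/8$ reads of the crossing have labels in the block. In epoch $e$, each $d$ thus accounts for at least
$$\frac Dd\cdot\frac{r_eD}{8d}\cdot\frac{d^2}{8}=\frac{r_eD^2}{64}$$
reads, and no read is counted twice. □

The sum over $d$ resembles the harmonic sum in broadcast scheduling [15]. An element at distance $d$ from the diagonal is needed with frequency proportional to $1/d$.

### 3.5 I/O Complexity of Rotation Schedules

The next lemma is a segment argument in the manner of [3, 10]. The tokens allow us to use it although zeros are filled in again.

**Lemma 3.7.** *Every rotation schedule has $W=\Omega(EN^3/\sqrt M)$.*

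*Proof.* Assume $E\ge1$. Call a rotation *useful* if its move is a swap of index $i\le N-D$. By Lemma 3.4 there are $Z'\ge EN^2/3$ useful rotations. We count the applications of each to the columns beyond $i+D$ and to the rows before $i-D$. There are at least $(N-2D-1)Z'$ such applications.

Cut the schedule into at most $W/M+1$ segments, each with at most $M$ reads. In one segment, call a position above the diagonal *available* if its element is in the main memory at some point. At most $2M$ positions are available. Call a row or column *heavy* if it has more than $\sqrt M$ available positions, and *light* otherwise.

There are at most $4\sqrt M$ heavy lines. Each receives at most $2M+g$ useful rotations, where $g$ is the number of useful rotations generated in the segment.

Consider a light line with $m$ available positions. Let $R$ be a maximal run of consecutive available positions in which a counted application, of index $i$, takes place. Then $R\subseteq[i-D/2,i+D/2]$. So $N\notin R$, the neighbours of $R$ in the line are above the diagonal, and no rotation that touches $R$ skips this line. A rotation that is applied to the line in this segment and touches $R$ acts inside $R$. In particular, its move is not a creation.

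Label each $p\in R$ with the depth of the token that stands at $p$ just after the last rotation this position has received along the line, or initially if it has received none. By Lemma 3.3, applying a swap exchanges two adjacent labels and puts the larger one first. Other rotations inside $R$ leave the labels alone. Each swap therefore reduces by one the number of pairs of labels in increasing order. So $R$ receives at most $|R|^2/2$ swaps, and the line receives at most $m\sqrt M/2$ counted applications.

The values of $m$ over all rows and columns sum to at most $4M$. The segment thus contains at most $10M^{3/2}+4\sqrt M\,g$ counted applications. Summing over the segments,
$$(N-2D-1-4\sqrt M)\,Z'\le10M^{3/2}(W/M+1).$$
By (3.1), the factor in parentheses on the left is at least $N/2$, and $K\ge31$. Hence $W\ge EN^3/(60\sqrt M)-M\ge EN^3/(61\sqrt M)$. □

## 4 Reductions using Givens Rotations

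In this section $K\ge2$ and $\mu=\lfloor\sqrt M/8\rfloor$, and the matrix is in column major order. As $M\ge B^2$, an $O(\mu)\times O(\mu)$ submatrix can be read or written in $O(M/B)$ I/Os. Both algorithms below obey the rules of a rotation schedule.

### 4.1 Reduction of a Full Matrix to Banded Hessenberg Form

The following is a version with rotations of the first step of [1].

---

**Algorithm 1.** *Full form to banded Hessenberg form*

**Input:** An $N\times N$ matrix $A$ and a bandwidth $u\le\mu$.

**Output:** $A$ is overwritten with an orthogonally similar matrix of bandwidth $u$.

For $j=0,1,\dots$, process the slab of columns $(ju,(j+1)u]$ as follows.

1. List the moves $(c,i)$ with $c$ in the slab and $c+u\le i<N$. Order them by decreasing $i-c$, and then by increasing $c$.
2. Divide the list into groups of $\mu$ consecutive values of $i-c$.
3. For each group, read the rows of the slab on which it acts, and generate and apply its rotations in-core. Then apply them to the rest of those rows and to the corresponding columns, $\mu$ vectors at a time.

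---

The move $(c,i)$ follows $(c,i+1)$ when $i+1<N$, so $h(c)=i+1$. If $c$ is the first column of its slab, then $h(c-1)\le c-1+u<i$. Otherwise $(c-1,i-1)$ has just been made. So all the moves are legal, and there are at most $N^2/2$ of them.

#### 4.1.1 I/O complexity

A group has at most $\mu^2$ rotations. They act on at most $2\mu$ consecutive indices, all beyond the slab. The group therefore costs $O(N\sqrt M/B)$ I/Os. There are $O(N^2/(u\mu))$ groups, and the total is
$$O\left(\frac{N^3}{uB}\right). \tag{4.1}$$

### 4.2 Reduction of a Banded Hessenberg Matrix to a Narrower Band

Let $1\le u<t\le\mu$. We reduce the bandwidth from $t$ to $u$ with the bulge chasing pattern of [6]. In place of the boxes of a single size used in [1], we use nested boxes of all sizes, as in recursive stencil algorithms [16].

#### 4.2.1 The bulge chasing tasks

Put $a(j,z)=(j+1)u+zt$. For $j\ge0$ and $z\ge1$, *task* $(j,z)$ has the rows $I(j,z)=(a(j,z-1),a(j,z)]$ and the columns
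$$J(j,1)=(ju,(j+1)u],\qquad J(j,z)=(a(j,z-2),a(j,z-2)+u]\quad(z\ge2).$$
For $m=1,\dots,u$ in turn, the task takes the $m$-th column $c$ of $J(j,z)$, and makes moves $(c,h(c)-1)$ as long as $h(c)>a(j,z-1)+m$. We put $h(c)=N$ for $c>N$, so that nothing happens outside the matrix.

Write $(j,z)\preceq(j',z')$ if $j\le j'$ and $z+2j\le z'+2j'$.

**Lemma 4.1.** *Let the tasks be executed in any order that extends $\preceq$. Then all moves are legal, and those of task $(j,z)$ act inside $I(j,z)$. At most $N^2/2$ moves are made, and the final bandwidth is $u$.*

*Proof.* Suppose that, at the start of task $(j,z)$,
$$h(a(j,z-1))\le a(j,z),\qquad h(\min J(j,z)-1)\le a(j,z-1). \tag{4.2}$$
Since $\max J(j,z)\le a(j,z-1)$, the moves of the task are then legal and act inside $I(j,z)$. The task leaves $h(\max J(j,z))\le a(j+1,z-1)$.

We prove (4.2) by induction along the execution. A value $h(x)$ rises only in a move of index $x$, and hence only in a task $(j',z')$ with
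$$a(j',z'-1)<x<a(j',z'). \tag{4.3}$$

First let $x\in J(j,1)$. Then (4.3) gives $j'<j$ and $z'\le j-j'$, so $(j',z')$ precedes $(j,1)$. The bound $h(x)\le x+u$ left by task $(j,1)$ is therefore permanent. This proves the second inequality of (4.2) for $z=1$. It also gives the final bandwidth, since no move takes $h(x)$ below $x+u$.

Next let $x=a(j,y)$ with $y\ge0$. As $u<t$, (4.3) leaves two possibilities.

- $j'<j$ and $z'+j'\le y+j$. Then $(j',z')$ strictly precedes $(j-1,y+2)$.
- $j'>j$ and $z'+j'>y+j$. Then $(j',z')$ strictly follows $(j,y+2)$.

Task $(j-1,y+2)$ leaves $h(x)\le a(j,y+1)$. For $j=0$ the input satisfies this bound. By the two cases, the bound still holds when tasks $(j,y+1)$ and $(j,y+2)$ start. This proves the rest of (4.2).

A task makes at most $u\,|I(j,z)\cap[1,N]|$ moves. The total is at most $\sum_j u\max\{0,N-(j+1)u\}\le N^2/2$. □

#### 4.2.2 The algorithm

Represent task $(j,z)$ by the point $(j,z+2j)$. For a power of two $k$, a *$k$-square* is the set of tasks in an aligned $k\times k$ square of this grid. Its *window* is the smallest interval that contains the rows and columns of these tasks, restricted to $[1,N]$. Task $(j,z)$ uses indices in $(a(j,z)-2t,a(j,z)]$, and $a(j,z)$ varies by less than $3kt$ over the square. So the window has length at most $5kt$.

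---

**Algorithm 2.** *Bandwidth $t$ to bandwidth $u$*

**Input:** A banded Hessenberg matrix $A$ of bandwidth $t\le\mu$, and $u<t$.

**Output:** $A$ is overwritten with an orthogonally similar matrix of bandwidth $u$.

**Function Chase**$(S)$, for a $k$-square $S$ with window $X$:

- If $kt\le\mu$, read $A[X,X]$, execute the tasks of $S$ on it in lexicographic order, and write it and the rotations to the disk.
- Otherwise, for each quadrant $S'$ of $S$ in lexicographic order, call Chase$(S')$ and then Update$(S',X)$.

**Function Update**$(S',X)$, where $S'$ has window $X'\subseteq X$:

- Apply the rotations of $S'$ from the left to $A[X',X\setminus X']$, and from the right to $A[X\setminus X',X']$.

**Main:** Let $k_0$ be the least power of two with $k_0t\ge N$. Take, in lexicographic order, the $k_0$-squares $S$ that contain a task with $a(j,z-1)<N$. For each, call Chase$(S)$ and then Update$(S,[1,N])$.

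---

The order of execution extends $\preceq$. The panels and rotations of a square lie inside its window $X$, so their effect on $A[X,X]$ depends on no other element. By induction on $k$, if $A[X,X]$ is up to date when Chase$(S)$ is called, it is up to date when the call returns. Together with Lemma 4.1, this proves correctness.

#### 4.2.3 Grouping the rotations

Update uses the reordering of [7], which is also used in [1, 8]. Tasks with the same $j$ have disjoint row intervals. If $j<j'$ and $I(j,z)$ meets $I(j',z')$, then $z'\le z$ and $z'+j'\ge z+j$. In particular $(j,z)\preceq(j',z')$.

Form groups of tasks from $\lfloor\mu/u\rfloor$ consecutive values of $j$ and $\lfloor\mu/t\rfloor$ consecutive values of $z$. Apply the groups by increasing range of $j$, and within such a range by decreasing range of $z$. Inside a group, use the order of the plan. By the previous paragraph, every position receives its rotations in the order of the plan.

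A group has at most $\mu^2$ rotations, acting on at most $2\mu$ consecutive indices. We keep it in the main memory and update $\mu$ vectors at a time. On the disk we reserve $tu$ slots for the rotations of each task, and store tasks with the same $j$ consecutively. The rotations of a group, or of a square processed in-core, then occupy at most $\mu$ runs of total length $O(M)$. They can be transferred in $O(M/B)$ I/Os.

#### 4.2.4 I/O complexity

Every $k$-square that occurs has $kt>\mu/2$. It spans at most $k$ values of $j$ and $3k$ values of $z$, so it has $O((1+ku/\mu)\,kt/\mu)$ groups. Each group is applied to $O(kt)$ vectors. The call to Update for this square therefore costs
$$O\left(\frac{k^2t^2}{B}\left(1+\frac{ku}{\mu}\right)\right)$$
I/Os. This also bounds the cost of processing a square in-core.

The tasks that make moves have $j<N/u$ and $z\le N/t+1$. They meet $O(t/u)$ squares of side $k_0$. So $O((t/u)(k_0/k)^2)$ squares of side $k$ occur, and together they cost $O((N^2t/u+N^2kt/\mu)/B)$. There are $O(\log K)$ values of $k$, and the values of $kt$ sum to $O(N)$. The total is
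$$O\left(\frac{N^3}{B\sqrt M}+\frac tu\cdot\frac{N^2\log K}{B}\right). \tag{4.4}$$

## 5 The Multi Step Hessenberg Reduction

### 5.1 With a limit on the annihilations

Fix an integer $s\ge1$ and $0<\varepsilon\le1$. In this subsection the constants may depend on them. Put $\delta=\min\{1/11,\ \varepsilon/(4s+4)\}$, and let $D$ be the largest power of two not exceeding $\delta N$. When $K$ exceeds a suitable constant, (3.1) holds and $D/\sqrt{8M}\ge\sqrt K$. Since $(s+1)(1-2\delta)^2>s+1-\varepsilon$, Lemma 3.4 gives
$$Z\le(s+1-\varepsilon)N^2/2\quad\Longrightarrow\quad E\le s. \tag{5.1}$$

**Theorem 5.1.** *There is a constant $C=C(s,\varepsilon)$ such that the following holds for $K\ge C$. Consider the plans for a full matrix with $Z\le(s+1-\varepsilon)N^2/2$.*

1. *Every schedule of such a plan needs $\Omega(N^{2+1/s}/B)$ I/Os.*
2. *Every unmixed schedule needs $\Omega(N^{2+1/s}(\log K)^{1-1/s}/B)$ I/Os.*
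3. *The least number of I/Os, over all such plans and their rotation schedules, is*
$$\Theta\left(\frac{N^3}{B\sqrt M}+\frac{N^{2+1/s}(\log K)^{1-1/s}}{B}\right).$$

*Proof.* Here $\lambda_0=1$. So $1\le E\le s$ and $\prod r_e\ge D>\delta N/2$. Some $r_e$ is at least $D^{1/s}$, and Lemma 3.6 gives (1).

Put $\Lambda=\log K$ and $\rho=(N/\Lambda)^{1/s}$. For (2) we need an epoch with $r_ef_e=\Omega(\rho\Lambda)$. There are three cases.

- If $E=1$, then $r_0=\Omega(N)$, and $N\ge\rho\Lambda$.
- If $E\ge2$ and $\lambda_1<N^{1/(2s)}$, then the product of the at most $s-1$ later ratios is $\Omega(N^{1-1/(2s)})$. One of them is $\Omega(N^{1/s+1/(2s(s-1))})$, which is enough.
- Otherwise $f_e\ge\Lambda/(2s)$ for all $e\ge1$. Hence $\prod r_ef_e=\Omega(N\Lambda^{E-1})$. The largest factor is $\Omega(\Lambda(N/\Lambda)^{1/E})$, which is $\Omega(\rho\Lambda)$.

The lower bound in (3) follows from (2) and Lemma 3.7.

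For the upper bound, put $t_i=\min\{\mu,\lceil\rho\rceil^{s-i}\}$ for $1\le i\le s$. Use Algorithm 1 to reach bandwidth $t_1$. Use Algorithm 2 to pass from $t_i$ to $t_{i+1}$ whenever these differ. This makes at most $sN^2/2$ moves. We have $N/t_1\le N/\mu+\rho\Lambda$ and $t_i/t_{i+1}\le\lceil\rho\rceil$. The bound follows from (4.1) and (4.4). □

For $s\ge2$, the second term in (3) is of the order of the first, or smaller, exactly when $N/\log K=\Omega(M^{s/(2s-2)})$. This is equivalent to $N=\Omega(M^{s/(2s-2)}\log M)$. For unmixed schedules we conclude the following.

- With at most $(2-\varepsilon)N^2/2$ annihilations, the $O(N^3/B)$ cost of the direct reduction is optimal.
- With a limit between $N^2$ and $(3-\varepsilon)N^2/2$ annihilations, $O(N^3/(B\sqrt M))$ I/Os are attainable if and only if $N=\Omega(M\log M)$.
- With a limit between $3N^2/2$ and $(4-\varepsilon)N^2/2$, they are attainable if and only if $N=\Omega(M^{3/4}\log M)$.

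### 5.2 With no limit on the annihilations

**Theorem 5.2.** *Let $K\ge64$. Every schedule of every plan for a full matrix needs $\Omega(N^2\log N/B)$ I/Os. The least number of I/Os, over all plans and their rotation schedules, is*
$$\Theta\left(\frac{N^3}{B\sqrt M}\cdot\frac{\log N}{\log K}\right).$$

*Proof.* Let $D$ be the largest power of two not exceeding $N/11$. Then (3.1) holds. We have $\sum r_e\ge\sum\log r_e\ge\log D$, so Lemma 3.6 gives the first claim.

For a rotation schedule, Lemmas 3.6 and 3.7 give $W=\Omega(N^2\sum_e(K+r_e))$. Now $K+r\ge K\log r/\log K$ for all $r\ge1$. This is clear for $r\le K$, and for $r>K$ it follows because $r/\log r$ is increasing there. Hence $W=\Omega(N^2K\log D/\log K)$.

For the upper bound, reduce the matrix to bandwidth $\mu$ by Algorithm 1. Then repeatedly use Algorithm 2 to replace the bandwidth $t$ by $\lceil t/R\rceil$, where $R=\lceil\sqrt K\rceil$. There are $O(\log N/\log K)$ stages. As $R\log K=O(K)$, each costs $O(N^3/(B\sqrt M))$ I/Os. □

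Thus rotation schedules can match classical matrix multiplication exactly when $N\ge M^{1/2+\Omega(1)}$.

### 5.3 Reduction from banded Hessenberg form to Hessenberg form

**Theorem 5.3.** *For fixed $0<\varepsilon\le1$ there is a constant $C$ such that the following holds when $K\ge C$ and $C\le t\le\sqrt M/8$. Consider the plans that start from bandwidth $t$ and have $Z\le(2-\varepsilon)N^2/2$. Every unmixed schedule of such a plan needs $\Omega(N^2t\log K/B)$ I/Os. The least number of I/Os of a rotation schedule is*
$$\Theta\left(\frac{N^3}{B\sqrt M}+\frac{N^2t\log K}{B}\right).$$

*Proof.* Choose $D$ as in Section 5.1, with $s=1$. For large $C$ we have $K\le\lambda_0\le2N/t<D$. So $E=1$ by Lemma 3.4 and (5.1). Hence $r_0\ge D/\lambda_0=\Omega(t)$ and $f_0\ge\frac12\log K$. Lemmas 3.6 and 3.7 give the lower bounds. Algorithm 2 with $u=1$ gives the upper bound. □

This replaces the bound $O(t^2N^2/B+N^3/(tB))$ of [1], with the same limit of $N^2/2$ annihilations.

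## 6 The Reduction of a Symmetric Banded Matrix to Tridiagonal Form

Let $A$ be symmetric, with semi-bandwidth $t$. Plans are as before. In the definition of a schedule, $A[p,q]$ and $A[q,p]$ are now one variable, and deleting an element also deletes its mirror image.

Lemmas 3.1 and 3.3–3.5 concern only the plan, so they still hold. The proof of Lemma 3.2 also stands, because a deleted element or its mirror image lies in the panel. However, we can now assert $A_T[p,q]=\pm A[p,q]$ only if $q\le h(p)$ at all times up to $T$.

**Theorem 6.1.** *For fixed $0<\varepsilon\le1$ there is a constant $C$ such that the following holds when $C\le t\le N-1$ and $Nt\ge CM$. Every unmixed schedule of every plan for a symmetric matrix of semi-bandwidth $t$ reads*
$$\Omega\left(N^2\min\{1,\ t^2/M\}\right)$$
*words. If $Z\le(2-\varepsilon)N^2/2$, it reads $\Omega(N^2t\min\{1,\ t^2/M\})$ words.*

*Proof.* Choose $D$ as in Section 5.1, with $s=1$. Since $N^2\ge CM$, (3.1) holds for large $C$. We have $w_0=D/\lambda_0=\Theta(t)$. For large $C$ this is at least 2, so $E\ge1$. Put
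$$w=\lfloor w_0/2\rfloor,\qquad d=\max\{\lceil w_0\rceil,\ \lceil4M/w\rceil\}.$$
As $w_0\le D$ and $Nt\ge CM$, we have $d\le D$ for large $C$. So $(N-D,N]$ contains at least $D/(2d)$ disjoint cells of length $d$.

For each of these cells, consider the elements $A[p,q]$ with $p,q$ in the cell and $0<q-p\le w$. There are at least $w(d-w)\ge wd/2$ of them. By Lemma 3.4(2), they lie inside the initial band, and none has been deleted at any time before $T_1$.

Label the reads as in Lemma 3.6. By Lemma 3.2, each crossing of the cell in epoch 0 contains at least $wd/2-M\ge wd/4$ reads labelled with these elements. Lemma 3.5 now gives
$$W\ge\frac{D}{2d}\cdot\frac{r_0D}{8d}\cdot\frac{wd}{4}=\frac{r_0D^2w}{64\,d}=\Omega\left(r_0N^2\min\{1,\ t^2/M\}\right).$$
We always have $r_0>10$. If $Z\le(2-\varepsilon)N^2/2$, then $E=1$ by (5.1), and $r_0\ge D/\lambda_0=\Omega(t)$. □

For $t\le\sqrt M/3$ the two bounds are $\Omega(N^2t^2/M)$ and $\Omega(N^2t^3/M)$. They match the multi stage and single stage algorithms of [5], respectively. For $t=N-1$, the second bound shows that a tridiagonalisation in this class that moves $o(N^3)$ words must annihilate almost twice as many elements as the direct one.

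## Conclusions

For Hessenberg reduction by column elimination, the optimal I/O cost of a rotation schedule falls in discrete jumps as more annihilations are allowed. The jumps come at the multiples of $N^2/2$. Between them, successive band reduction with recursively delayed updates is optimal up to a constant factor. The two step reduction of [1] can be made to match matrix multiplication down to $N=\Theta(M\log M)$, and no unmixed schedule with as few annihilations does so for asymptotically smaller $N$.

These are lower bounds for the plans and schedules of Section 2, and not for all algorithms. They do not cover reductions that mix downward and upward chasing, or methods that obtain the orthogonal factor in another way, for example from a Krylov matrix. Nor do they cover eigenvalue algorithms that avoid condensed forms, such as the divide and conquer methods of [4]. We leave open whether upward chasing helps, and whether the factor $(\log K)^{1-1/s}$ is necessary for general schedules.
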